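# Best Subset Selection Is Hard, and Splicing Is Slow, on Almost Every Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best-subset selection is NP-hard, but the classical hard instances use contrived designs, and splicing algorithms have been proposed as a way around the difficulty for well-conditioned ones. We show that even an i.i.d. Gaussian design does not remove it. Let the subset size satisfy $n^{1/2+\epsilon}\le s=o(n/\log p)$, with $p\gg s^2$. We prove that any quadratic optimization problem of size $n^c$ in binary variables is reproduced by the rank-based loss of a single index model. The link is arbitrary, subject to the usual identifiability condition, and the sparse index is chosen after the design and the errors. Three consequences hold for almost every design. Computing the best subset is NP-hard, even after unlimited preprocessing of the design. Computing a locally optimal subset is PLS-hard. Splicing without a stopping threshold can take $\exp(n^c)$ iterations from its own initialization. We also show that improving paths of this length exist when the index is fixed in advance.

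## 1 Introduction

A single index model (SIM) relates a response $Y$ to predictors $X\in\mathbb R^p$ through
$$Y=g(b^\top X,e),$$
where the link $g$ is unknown and the error $e$ is independent of $X$. When $b$ is sparse, Tang, Zhu, Zhu, Wang and Zhang (2023) select variables by regressing the ranks of the response on subsets of $s$ predictors. Their algorithm, RankABESS, builds on the splicing method of Zhu et al. (2020), which exchanges variables for as long as the loss falls by more than a threshold. Related exchange methods are standard in subset selection (Miller, 2002; Hazimeh and Mazumder, 2020).

Both splicing papers start from the NP-hardness of best-subset selection. Both prove support recovery in polynomial time when the design is nearly isometric on sparse vectors. This leaves a basic question open. Does a good design make the optimization problem tractable, or at least make local search finish quickly?

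Existing lower bounds do not decide this. The hardness results of Natarajan (1995), Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015) construct special designs. For isotropic Gaussian designs, the geometric barrier of Gamarnik and Zadik (2022) and the lattice-based hardness of Gupte, Vafa and Vaikuntanathan (2024) concern sample sizes below the order $s\log p$. Above that order the restricted isometry property holds, and greedy methods approximate the optimal loss within a constant factor for every response (Needell and Tropp, 2009).

For local search, the case of Max-Cut suggests that randomness should help. Finding a locally maximal cut is complete for the class PLS of polynomial local search problems (Schäffer and Yannakakis, 1991). With random edge weights, however, every improving sequence of single flips has quasi-polynomial length (Etscheid and Röglin, 2017), and polynomial length on complete graphs (Angel, Bubeck, Peres and Wei, 2017).

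We answer the question negatively, for Gaussian designs whose isometry constant tends to zero. The main theorem shows that such a design contains any prescribed quadratic problem of size $n^c$, to exponential precision. The computational lower bounds follow from it. We know of no earlier NP-hardness result for best-subset selection on i.i.d. designs, and no earlier superpolynomial lower bound for splicing.

Two ideas are borrowed. Choosing a subset to hit a target with exponential precision, and planting that subset undetectably, come from work on subset sums and lattices (Impagliazzo and Naor, 1996; Ajtai, 1996; Lueker, 1998). The slow quadratic instance that we embed is adapted from Michel and Scott (2024).

Section 2 fixes the setting and Section 3 describes the construction. Section 4 states the results, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Notation and Settings

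### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_S$ for the indicator vector of a set $S$. The columns of the design $X\in\mathbb R^{n\times p}$ are $X_j$. The submatrix with columns in $S$ is $X_S$, and $X_S^+$ is its pseudoinverse.

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. Constants $c,C>0$ may depend on the link and the error law.

Let $\delta$ be the smallest number such that
$$\big|\,\|Xv\|^2/n-\|v\|^2\big|\le\delta\|v\|^2\quad\text{for all $3s$-sparse }v.$$
Throughout, $X$ has independent $N(0,1)$ entries. Hence $\delta=o_P(1)$ when $s\log p=o(n)$ (Baraniuk et al., 2008).

### 2.2 Rank-Based Loss and Local Search

The errors $e=(e_1,\dots,e_n)$ are i.i.d. and independent of $X$. For a unit vector $b$, put
$$u=Xb,\qquad y_i=g(u_i,e_i),\qquad z_i=\frac{\#\{j:y_j\le y_i\}}n-\frac12 .$$
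The loss of a set $S$ is
$$L(S)=\min_{\operatorname{supp}\beta\subseteq S}\|z-X\beta\|^2 .$$
A *best subset* minimizes $L$ over sets of size $s$. A *swap* exchanges one member of a set for one non-member. A set is *locally optimal* if no swap lowers its loss. A *descent path* is a sequence of swaps along which the loss strictly decreases.

For the minimizer $\beta$ on $S$, define the score vector
$$w(S)=\beta+X^\top(z-X\beta)/n .$$
It equals $\beta_j$ for $j\in S$, and the covariance of $X_j$ with the residual for $j\notin S$. The backward importance of $j\in S$ is $\|X_j\|^2w_j^2/(2n)$. The forward importance of $j\notin S$ is $nw_j^2/(2\|X_j\|^2)$.

RankBESS (Tang et al., 2023, Algorithm 1) starts from the *screening set*, which consists of the $s$ variables with the largest $|X_j^\top z|/\|X_j\|$. An iteration tries to exchange the $1,2,\dots,k_{\max}$ least important members for equally many of the most important non-members. It accepts the first exchange that lowers $L$ by more than $\tau$, and the algorithm stops if there is none. RankABESS runs RankBESS at every size up to $s_{\max}$.

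## 3 Methodology

A *quadratic instance* is a function
$$H(\sigma)=\sum_i h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad \sigma\in\{-1,1\}^d,$$
whose coefficients are integers with absolute values summing to at most $M\ge1$. We set $J_{ji}=J_{ij}$ and $J_{ii}=0$. The *local field* of spin $i$ is $h_i+\sum_jJ_{ij}\sigma_j$. The spin is *stable* if its product with its local field is positive, and *unstable* if that product is negative.

Put $m=s-d$. We use indices of the form
$$b=\frac{2\cdot\mathbf 1_F+\mathbf 1_B}{\nu},\qquad |F|=m,\quad |B|=2d,\quad \nu^2=4m+2d, \tag{1}$$
where $F$ and $B$ are disjoint. Let $A=F\cup B$. A good subset of size $s$ keeps all of $F$ and half of $B$. Which half is best depends on the partial covariances of $X_B$ and $z$ given $X_F$. There are exponentially many choices of $F$, and we use this freedom to prescribe those covariances.

Label $B$ by the pairs $(i,\alpha)$ with $i\le d$ and $\alpha=\pm1$. Define a vector $\bar h$ and a symmetric matrix $W$ with zero diagonal by
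$$\bar h_{(i,\alpha)}=\alpha h_i,\qquad W_{(i,\alpha),(j,\alpha')}=-\alpha\alpha'J_{ij}\ \ (i\ne j),\qquad W_{(i,1),(i,-1)}=3M .$$
For $E\subseteq B$, let $\sigma_i(E)=\sum_{\alpha:(i,\alpha)\in E}\alpha$, and let $\pi(E)$ count the indices $i$ with both labels in $E$. Then
$$Q(E):=\bar h^\top\mathbf 1_E-\tfrac12\mathbf 1_E^\top W\mathbf 1_E=H(\sigma(E))-3M\pi(E). \tag{2}$$

After normalization, we make the partial covariance matrix of $X_B$ nearly equal to $I+\eta W$, and its partial covariance with $z$ nearly equal to $\mathbf 1+\eta\bar h$. Here
$$\eta=\frac{s}{ndM^2\log n}.$$
For $|E|=d$, the loss of $F\cup E$ is then, to first order in $\eta$, a decreasing affine function of $Q(E)$. The configuration $\sigma$ is represented by
$$S(\sigma)=F\cup\{(i,\sigma_i):i\le d\}.$$
Two such sets are one swap apart exactly when their configurations differ in one spin.

## 4 Theory

We use three conditions.

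**(C1)** For a fixed $\epsilon>0$, we have $s\ge n^{1/2+\epsilon}$, $s\log p=o(n)$ and $s^2=o(p)$.

The first requirement gives $F$ enough influence to cancel sample correlations of order $n^{-1/2}$. The second makes the design nearly isometric. The third supplies enough candidates for $F$.

**(C2)** $\kappa:=\mathbb E[UF_Y(Y)]\neq0$, where $U\sim N(0,1)$, $Y=g(U,e_1)$, and $F_Y$ is the distribution function of $Y$.

Up to the treatment of ties, this is the identifiability condition of Tang et al. (2023). For fixed $b$, the Glivenko–Cantelli theorem gives, in probability,
$$u^\top z/n\to\kappa\ne0,\qquad \|z\|^2/n\to\kappa^2+\gamma^2 . \tag{3}$$
Here $\gamma>0$, because a bounded variable cannot equal $\kappa U$. The proofs use (C2) only through (3). They therefore also cover the unranked linear model $z=Xb+e$ with centered errors of finite positive variance.

**(C3)** $d\sqrt n=o(s)$ and $d^2\log(Ms)\le s$.

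Under (C1), this admits every instance with at most $n^c$ spins and coefficients of at most $n^c$ bits, for some $c=c(\epsilon)>0$.

The first theorem is the embedding result.

**Theorem 1.** *Assume (C1)–(C3). Fix a quadratic instance $H$ and a configuration $\sigma^\circ$. With high probability over $(X,e)$, there are an index $b$ of the form (1), a labelling of $B$, and numbers $L_0$ and $\lambda\asymp(dM^2\log n)^{-1}$ with the following properties.*

*(a) For every $\sigma$, $\ |L(S(\sigma))-L_0+\lambda H(\sigma)|\le\lambda/4$.*

*(b) Every set of size $s$ that is not of the form $S(\sigma)$ has a swap that lowers its loss by at least $\lambda/2$. Every swap from a set $S(\sigma)$ to a set not of this form raises the loss.*

*(c) The screening set is $S(\sigma^\circ)$. If one spin of $\sigma$ is unstable and the others are stable, the first exchange that RankBESS tries at $S(\sigma)$ flips that spin.*

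To state the consequence for running times, let
$$K_n=\Big\lfloor c\min\Big\{s^{1/3},\ \frac{s}{\sqrt{n\log n}}\Big\}\Big\rfloor$$
for a small constant $c$. Under (C1), $K_n$ is at least a fixed power of $n$.

**Theorem 2.** *Assume (C1) and (C2), and let $1\le K\le K_n$. With high probability there is an index of the form (1) for which both of the following hold.*

*(a) Every descent path from the screening set to a locally optimal set has at least $3^K$ steps.*

*(b) RankBESS performs at least $3^K$ iterations, for every $k_{\max}\ge1$ and every $0\le\tau\le c\,81^{-K}/\log n$.*

**Remark 1.** Take $\tau=0$ and $s\ge n^{0.76}$. Then splicing needs $\exp(cs^{1/3})$ iterations, and so does every rule for choosing improving swaps. For positive $\tau$, the bound is of order $(\tau\log n)^{-1/4}$ until it reaches $3^{K_n}$. Thus the trivial upper bound $\|z\|^2/\tau$ cannot be replaced by a polynomial in $n$ and $\log(1/\tau)$. RankABESS inherits the lower bound whenever $s_{\max}\ge s$.

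The next theorem applies to all algorithms. In parts (a) and (b), the design is rounded to $n$ binary places. An algorithm *handles* a design if, for every rank vector $z$, it succeeds with probability at least $1/2$.

**Theorem 3.** *Assume (C1), with $p$ polynomially bounded and $s,p$ computable in time polynomial in $n$.*

*(a) Suppose a polynomial-time algorithm for finding a best subset handles a Gaussian design with probability bounded away from zero. Then $\mathrm{NP}=\mathrm{RP}$.*

*(b) Suppose the same holds for finding a locally optimal set. Then every problem in PLS is solvable in randomized polynomial time.*

*(c) Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and fix $\epsilon'>0$. There are sets of designs $\mathcal X_n$, of probability tending to one, with the following property. No sequence of designs $X\in\mathcal X_n$ admits polynomial-size circuits that, given any response vector with $O(n)$-bit entries, return a set of size $s$ whose loss is within a factor $1+s/n^{1+\epsilon'}$ of the minimum.*

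**Remark 2.** In (c), the circuit may depend arbitrarily on the design. The problem is therefore hard for an individual typical design, with the response as its only input.

So far the index has been chosen after the data, as in uniform guarantees for sparse recovery. Chen, Li, Tian and Zhu (2026) study the statistical difference between such adaptive models and oblivious ones. The last theorem fixes the index in advance.

**Theorem 4.** *Assume (C1) and (C2), and let $b$ be a fixed unit vector with at most $\sqrt s$ nonzero entries. With high probability, the longest descent path among sets of size $s$ has length between $3^{K_n}$ and $p^{13\sqrt s}$.*

**Remark 3.** For polynomial $p$, both bounds are stretched exponentials. In particular, the analogues of the random-weight Max-Cut bounds quoted in Section 1 fail for subset selection on i.i.d. data.

## 5 Conclusion and Discussion

A Gaussian design with vanishing isometry constant makes neither global nor local subset optimization tractable. A polynomial guarantee must give up exactness, as a stopping threshold does, or use assumptions on the response.

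These results are compatible with the recovery theorems for splicing. Our index has $s+d$ nonzero entries, and its support is easy to find. The hard task is to choose the best $s$ of those variables, and the competing losses are close.

Three questions remain. Condition (C1) is compatible with the growth rates in Zhu et al. (2020), but it excludes the range $s^2\log p=o(n)$ assumed by Tang et al. (2023), and we do not know what happens there for i.i.d. designs. The exponents in Theorem 4 do not match. Finally, for a fixed index we do not know whether a search from the screening set ever enters a long path.

## Appendix A Technical Lemmas

The first lemma shows that prescribing a projected Gram matrix has a limited effect on any few of the vectors that define the projection. Below, $c_0$ is a small absolute constant.

**Lemma 1.** *Let $k^2\le c_0\ell$, $\ell\le c_0N$, $0<\eta\le1$ and $k^2\log(\ell/\eta)\le C_0\ell$. Let $V\in\mathbb R^{N\times k}$ satisfy $V^\top V=NI$. Let $\xi_1,\dots,\xi_\ell$ be independent $N(0,I_N)$ vectors, let $P_t$ project onto the span of the first $t$, and put $R_t=V^\top P_tV$.*

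*Fix a symmetric $R^\circ$ with $\|R^\circ-\ell I\|_F\le c_0\ell$. Draw $R$ uniformly from the symmetric matrices within Frobenius distance $\eta/2$ of $R^\circ$, and then draw the vectors conditionally on $R_\ell=R$. Let $\psi_t$ be the resulting density of $(\xi_1,\dots,\xi_t)$ relative to the Gaussian law. Then, under the Gaussian law, $\mathbb E\psi_t^2\le C_1^t$ for all $t\le\ell$, where $C_1$ depends only on $C_0$.*

*Proof.* By rotation invariance, $\mathbb E[\sum_{i\le t}\xi_i\xi_i^\top\mid P_t]=NP_t$. So $R_t$ is a conditional expectation of a $k\times k$ Wishart matrix with $t$ degrees of freedom. For symmetric $\Gamma$ with $\|\Gamma\|_F\le1/8$, Jensen's inequality gives
$$\mathbb E\|R_t-tI\|_F^2\le tk(k+1),\qquad \mathbb E\langle\Gamma,R_t-tI\rangle^2\le 2t\|\Gamma\|_F^2,\qquad \mathbb E\,e^{2\langle\Gamma,R_t-tI\rangle}\le e^{t}. \tag{4}$$
The matrix $R_\ell/N$ has the matrix beta law (Muirhead, 1982, Section 3.3). Thus $R_\ell$ has density
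$$p_\ell(R)\propto\det(R)^{(\ell-k-1)/2}\det(NI-R)^{(N-\ell-k-1)/2},\qquad 0\prec R\prec NI. \tag{5}$$

*Case $t>\ell/4$.* By (4), the ball $\mathcal B=\{\|R-\ell I\|_F\le\ell/4\}$ has probability at least $1/2$. The gradient of $\log p_\ell$ is
$$\tfrac12(\ell-k-1)R^{-1}-\tfrac12(N-\ell-k-1)(NI-R)^{-1}.$$
On $\mathcal B$, each of the two terms is within $O(1)$ of $I/2$ in Frobenius norm. Hence $p_\ell\ge e^{-C\ell}/\operatorname{vol}(\mathcal B)$ on $\mathcal B$. Comparing volumes gives
$$\mathbb E\psi_t^2\le\sup\psi_\ell\le e^{C\ell}(\ell/\eta)^{k(k+1)/2}\le C_1^t .$$

*Case $1\le t\le\ell/4$.* By convexity, it suffices to treat a fixed $R$ with $\|R-\ell I\|_F\le2c_0\ell$. Apply (5) in the orthogonal complement of $\xi_1,\dots,\xi_t$, where the projected $V$ has Gram matrix $NI-R_t$. By Bayes' formula, the relative density of the first $t$ vectors given $R_\ell=R$ is $e^{\Phi(R_t)}\mathbb I(R_t\prec R)$, where
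$$\Phi(\Delta)=\text{const}+\frac{\ell-t-k-1}2\log\det(R-\Delta)-\frac{N-t-k-1}2\log\det(NI-\Delta).$$

On $\{0\preceq\Delta\prec R\}$, the Hessians of the two nonconstant terms are at most $-1/(16\ell)$ and $2/N$, respectively. So $\Phi$ is concave. Its gradient at $tI$ is
$$\Gamma=-\frac{\ell-t-k-1}{2}(R-tI)^{-1}+\frac{N-t-k-1}{2(N-t)}I,$$
which satisfies $\|\Gamma\|_F\le C(c_0+k^{3/2}/\ell)\le1/8$.

Where $\|\Delta-tI\|_F\le\ell/4$, the Hessian of $\Phi$ is at least $-8/\ell$. By (4) and Markov's inequality, with probability at least $1/2$,
$$\|R_t-tI\|_F^2\le8c_0t\ell\le(\ell/4)^2\quad\text{and}\quad|\langle\Gamma,R_t-tI\rangle|\le\sqrt t .$$
On this event, $\Phi(R_t)\ge\Phi(tI)-2t$. The density integrates to one, so $e^{\Phi(tI)}\le2e^{2t}$. By concavity and (4), its second moment is at most
$$e^{2\Phi(tI)}\,\mathbb E\,e^{2\langle\Gamma,R_t-tI\rangle}\le4e^{5t}.\qquad\square$$

We next hide the tuned columns in the design. Reserve $m$ disjoint blocks of $q=\lfloor p/(2s)\rfloor$ columns each. Let $F$ contain one uniformly chosen column from each block. Put
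$$f=X\mathbf 1_F,\qquad \theta=n-m,$$
and let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(X_F)$. Let $\mathcal Z$ consist of $e$ and some columns outside the blocks. The *null law* is the original law of $(X,e)$, with $F$ independent of both.

**Lemma 2.** *Assume (C1) and (C3), and put $k=2d+1$. Let $V\in\mathbb R^{n\times k}$ and a symmetric $T^\circ\in\mathbb R^{k\times k}$ be functions of $(\mathcal Z,f)$. Suppose that under the null law*
$$\|V^\top V-nI\|_F+\frac{\|V^\top f\|^2}{\|f\|^2}+\|T^\circ-\theta I\|_F=o_P(s). \tag{6}$$
*Then there is a planted law of $(X,e,F)$ with the following properties.*

*(i) Its $(X,e)$-marginal is within $o(1)$ of the null marginal in total variation.*

*(ii) With high probability, $\|V^\top\Pi V-T^\circ\|_F\le\eta$.*

*(iii) Its density $\psi$ relative to the null law depends only on $\mathcal Z$, $f$ and $\operatorname{span}(X_F)$. Given $F$, we have $\mathbb E[\psi\mid\mathcal Z,f]=1$ and $\mathbb E\big(\mathbb E[\psi\mid \mathcal Z,f,X_j]^2\big)\le C_1$ for each $j\in F$.*

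*Proof.* Fix $F$. Take an orthonormal basis $a_0,\dots,a_{m-1}$ of $\mathbb R^m$ with $a_0=\mathbf 1/\sqrt m$. Given $(\mathcal Z,f)$, the projections of $X_Fa_1,\dots,X_Fa_{m-1}$ onto $f^\perp$ are independent standard Gaussian vectors. They will be the vectors of Lemma 1, with $N=n-1$ and $\ell=m-1$.

Let $\bar V$ be the projection of $V$ onto $f^\perp$, and define
$$\Sigma=\bar V^\top\bar V/N,\qquad V'=\bar V\Sigma^{-1/2},\qquad R^\circ=NI-\Sigma^{-1/2}T^\circ\Sigma^{-1/2}.$$
Suppose the left side of (6) is below a small constant times $s$. Then $\|R^\circ-\ell I\|_F\le c_0\ell$. The remaining hypotheses of Lemma 1 follow from (C1) and (C3), since $\log(\ell/\eta)=O(\log(Ms))$.

On this event, let $\psi$ be the density $\psi_\ell$ of Lemma 1 for $V'$ and $R^\circ$. Otherwise let $\psi=1$. Claim (ii) follows from
$$V^\top\Pi V=\Sigma^{1/2}(NI-R_\ell)\Sigma^{1/2}.$$

Now let $U\subseteq F$ have size $t<m$. The density $\psi$ does not depend on the basis. Choose the basis so that $a_0,\dots,a_t$ span the same space as $\mathbf 1$ and the coordinate vectors of $U$. Conditioning on $(f,X_U)$ is then the same as conditioning on $X_Fa_0,\dots,X_Fa_t$. Lemma 1 gives
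$$\mathbb E\big(\mathbb E[\psi\mid\mathcal Z,f,X_U]^2\big)\le C_1^{|U|}. \tag{7}$$
The case $U=F$ follows from the case $t=m-1$. This proves (iii).

The marginal density of $(X,e)$ is the average $\Psi$ of $\psi$ over $F$. Take two independent selections $F,F'$, and let $U=F\cap F'$. Their unshared columns are independent, so the expected product of their densities is $\mathbb E(\mathbb E[\psi\mid\mathcal Z,X_U]^2)$. By Jensen's inequality and (7), this is at most $C_1^{|U|}$. Since $|U|\sim\mathrm{Bin}(m,1/q)$ and $m/q\to0$,
$$\mathbb E\Psi^2\le(1+C_1/q)^m\to1 .$$
This proves (i). $\square$

The third lemma is deterministic. For $a>0$, put
$$D=\operatorname{diag}\big(\|X_j\|/\sqrt n\big)_{j\in B},\qquad G=\frac{D^{-1}X_B^\top\Pi X_BD^{-1}}\theta,\qquad \rho=\frac{D^{-1}X_B^\top\Pi z}{a\theta}.$$
Let $V$ be a matrix whose columns include those of $X_B$. Consider the following conditions.

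- **(D1)** $\|G-I-\eta W\|_F=o(\eta/d)$ and $\|\rho-\mathbf 1-\eta\bar h\|=o(\eta/\sqrt d)$.
- **(D2)** $\delta=o(1)$, and the entries of $X_F^+V$ and $X_{A^c}^\top\Pi V/n$ are uniformly $o(s^{-1/2})$.
- **(D3)** $a\asymp s^{-1/2}$, and $z=2af+V\mu$ with $\|\mu\|_1=O(1)$.

**Lemma 3.** *Assume (C1) and (C3), and let $\lambda=2a^2\theta\eta$. For large $n$, (D1) implies property (a) of Theorem 1. Conditions (D1)–(D3) together imply property (b) and the second assertion of (c).*

*Proof.* *Step 1: sets between $F$ and $A$.* For $E\subseteq B$, let $\varphi=\bar h-W\mathbf 1_E$. We have $\|W\|_{\rm op}\le5M$, $\|\bar h\|\le2M$ and $\eta M^2d=o(1)$. A Neumann expansion gives, uniformly in $E$,
$$\|G_{EE}^{-1}\rho_E-(\mathbf 1+\eta\varphi)_E\|=o(\eta/\sqrt d).$$
Since $L(F\cup E)=\|\Pi z\|^2-a^2\theta\,\rho_E^\top G_{EE}^{-1}\rho_E$, it follows that
$$L(F\cup E)=\|\Pi z\|^2-a^2\theta|E|-\lambda\{Q(E)+o(1)\}. \tag{8}$$
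With (2), this proves (a). The same expansion gives the scores $w=w(F\cup E)$:
$$\begin{aligned}D_{jj}w_j&=a\{1+\eta\varphi_j+o(\eta)\},&& j\in E,\\ w_j/D_{jj}&=(a\theta/n)\{1+\eta\varphi_j+o(\eta)\},&& j\in B\setminus E.\end{aligned} \tag{9}$$

Now assume (D2) and (D3). Since $ad=O(1)$, we can write $z-X_Ew_E=2af+V\mu'$ with $\|\mu'\|_1=O(1)$. The fitted coefficients on $F$ are $2a\mathbf 1+X_F^+V\mu'$, and the residual is $\Pi V\mu'$. Together with (9), this gives, uniformly in $E$,
$$\|w(F\cup E)-w^*\|_\infty=o(a),\qquad w^*:=2a\mathbf 1_F+a\mathbf 1_B . \tag{10}$$

*Step 2: the effect of a swap.* Let $S'$ be obtained from $S$ by removing $i$ and adding $j$. Adding a vector $v$ supported on $S\cup\{j\}$ to the fit on $S$ changes the squared error by $\|Xv\|^2-2nw_jv_j$. Therefore
$$(1-\delta)w_i^2-\frac{w_j^2}{1-\delta}\le\frac{L(S')-L(S)}n\le(1+\delta)w_i^2-(1-\delta)w_j^2 . \tag{11}$$
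The lower bound uses only $v_i=-w_i$. For the upper bound, also take $v_j=w_j$ and set the other entries to zero.

*Step 3: all other sets.* Suppose $|S|=s$ and $t:=|F\setminus S|+|S\setminus A|\ge1$. Put $E=S\cap B$, and let $v$ be the fit on $S$ minus the fit on $F\cup E$. It is supported on $S\cup F$, and $\|v_{F\setminus S}\|\le3a\sqrt t$ by (10).

By the normal equations, $X_S^\top Xv/n$ vanishes on $S\cap A$ and equals $w(F\cup E)$ on $S\setminus A$. Hence $\|v_S\|\le a\sqrt t+\delta\|v\|$, and so $\|v\|\le5a\sqrt t$. Moreover,
$$w(S)-w(F\cup E)=(I-X^\top X/n)v .$$
The restriction of this vector to $S\cup A$ has norm at most $5\delta a\sqrt t$. So fewer than $t/2$ indices of $S\cup A$ violate $|w_j(S)-w_j^*|\le a/10$. There are two cases.

- If $|S\setminus A|\ge t/2$, then $|A\setminus S|\ge t/2$ too. There are $i\in S\setminus A$ and $j\in A\setminus S$ with $|w_i|\le0.1a$ and $w_j\ge0.9a$.
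- If $|F\setminus S|\ge t/2$, then $|S\setminus F|\ge t/2$ too. There are $i\in S\setminus F$ and $j\in F\setminus S$ with $|w_i|\le1.1a$ and $w_j\ge1.9a$.

In both cases, (11) shows that the swap lowers the loss by at least $cna^2\ge\lambda$.

*Step 4: conclusion.* If $|E|=d$ and $\pi(E)>0$, some spin has neither label in $E$. A swap then lowers $\pi$ by one and, by (2), raises $Q$ by at least $M$. With (8) and Step 3, this proves the first half of (b).

Now start from $S(\sigma)$. By (10) and (11), removing a member of $F$ or adding a member of $A^c$ raises the loss. A swap within $B$ between different spins makes $\pi=1$, and raises the loss by (2) and (8). This completes (b).

Finally, (10) shows that the least important member and the most important non-member both lie in $B$. Let $\chi_i$ be $\sigma_i$ times its local field. Then
$$\varphi_{(i,\sigma_i)}=\chi_i,\qquad\varphi_{(i,-\sigma_i)}=-\chi_i-3M .$$
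If exactly one of the integers $\chi_i$ is negative, (9) shows that RankBESS selects the two labels of that spin. $\square$

The last lemma adapts a construction of Michel and Scott (2024). We include the verification.

**Lemma 4.** *For each $K\ge1$ there is a quadratic instance with $d=8K+1$ and $M=8^{K+2}$ that has the following property. Start from $\sigma=-\mathbf 1$ and repeatedly flip an unstable spin. For at least $3^K$ steps, exactly one spin is unstable and all others are stable.*

*Proof.* Level $0$ is a single spin, which counts as both its first and its last. For $1\le t\le K$, level $t$ is a chain of eight spins. Put $\omega=8^t$ and use these couplings:

- consecutive spins of the chain have couplings $7\omega,5\omega,5\omega,3\omega,3\omega,\omega,\omega$;
- spins $2,4,6$ are joined to the first spin of level $t-1$ with couplings $\omega,-\omega,\omega$;
- spins $3,5,7$ are joined to the last spin of level $t-1$ with couplings $1,-1,1$.

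The only linear term is $8^{K+1}$, on the first spin of level $K$. The total weight is at most $8^{K+2}$.

We prove the following by induction on $t$. Suppose all spins in levels $0,\dots,t$ equal $-\alpha$. Suppose the first spin of level $t$ receives an external field $\pm8^{t+1}$, called the drive, and the last spin receives an external field of size at most one.

- If the drive has sign $-\alpha$, all these spins are stable.
- If it has sign $\alpha$, there is a run in which one spin is unstable at each step and the others are stable. The run ends with all spins equal to $\alpha$, and the last spin of level $t$ flips only at its final step.

Level $0$ is clear. For $t\ge1$, an interior spin that agrees with both chain neighbours is stable. So is spin 8 when it agrees with spin 7, and spin 1 always follows the drive. A constant chain drives level $t-1$ toward its own sign. This gives the first assertion.

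For the second, spin 1 flips first. Spin 2 then has field $(7-5-1)\alpha\omega$ and flips, which reverses the drive on level $t-1$. The lower levels run to $\alpha$. During that run, spin 2 stays stable because its chain field is $2\alpha\omega$. Spin 3 has chain field zero, so it waits for the last spin of level $t-1$ and then flips.

Next, spin 4 has field $(5-3-1)\alpha\omega$ and flips. The lower levels run to $-\alpha$, after which spin 5 flips. Spin 6 has field $(3-1-1)\alpha\omega$ and flips. The lower levels run to $\alpha$, after which spins 7 and 8 flip. The stability checks are the same as for spins 2 and 3.

The flipped spins always form an initial segment of the chain. The fields sent to level $t-1$ are therefore $\pm8^t$ and $\pm1$, as the induction requires. The run lengths satisfy $T_0=1$ and $T_t=3T_{t-1}+8$. $\square$

## Appendix B Proofs of the Theorems

### B.1 Proof of Theorem 1

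Replacing $z$ by $-z$ changes neither the loss nor the algorithm, so assume $\kappa>0$. Fix $B$ outside the blocks, take $\mathcal Z=(X_B,e)$, and define $b$ by (1). Then $u=(2f+X_B\mathbf 1)/\nu$ and $z$ are functions of $(\mathcal Z,f)$ that do not depend on the labelling. Give the labels $(i,\sigma_i^\circ)$ to the $d$ columns of $B$ with the largest $|X_j^\top z|/\|X_j\|$.

Write $z=\hat\kappa u+\hat\gamma v$, with $v\perp u$, $\|v\|^2=n$ and $\hat\gamma\ge0$. By (3), $\hat\kappa\to\kappa$ and $\hat\gamma\to\gamma$ in probability. Put $a=\hat\kappa/\nu$ and $V=(X_B,v)$. Then
$$z=2af+aX_B\mathbf 1+\hat\gamma v,$$
so (D3) holds with high probability. Index the last column of $V$ by $0$, and set
$$T^\circ_{BB}=\theta D(I+\eta W)D,\qquad T^\circ_{B0}=\frac a{\hat\gamma}\big\{\theta D(\mathbf 1+\eta\bar h)-T^\circ_{BB}\mathbf 1\big\},\qquad T^\circ_{00}=\theta .$$

We check (6). Under the null law and given $F$, the matrix $X-ub^\top$ is independent of $(u,e)$. Hence
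$$X^\top v\mid(u,e)\sim N\big(0,\,n(I-bb^\top)\big). \tag{12}$$
Also, $f$ is independent of $X_B$. The first two terms of (6) are therefore $O_P(d\sqrt n)$ and $O_P(d)$. The third is $O_P(\sqrt{dn}+n\eta M\sqrt d)$. All three are $o_P(s)$.

Now work under the planted law of Lemma 2. By (iii), the law of $(\mathcal Z,f)$ is unchanged. We verify the remaining conditions.

*Condition (D1).* With $T=V^\top\Pi V$, we have $X_B^\top\Pi z=aT_{BB}\mathbf 1+\hat\gamma T_{B0}$. By (ii), the two errors in (D1) are $O(\eta/n)$ and $O(\eta\sqrt s/n)$. Both are small enough.

*Condition (D2).* Property (i) gives $\delta=o_P(1)$. Given $F$, the columns outside $A$ remain standard Gaussian and independent of $(X_A,e)$. So the entries of $X_{A^c}^\top\Pi V/n$ are uniformly $O_P(\sqrt{\log p/n})$.

By (iii), the planted law is invariant under $X_F\mapsto X_FO$ for every orthogonal $O$ that fixes $\mathbf 1$. For each column $V_i$, the component of $X_F^+V_i$ orthogonal to $\mathbf 1$ therefore has a uniform direction. Moreover,
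$$\|X_F^+V_i\|^2\le2(\|V_i\|^2-T_{ii})/n=O(s/n).$$
The tail bound for a coordinate on the sphere now shows that the entries of $X_F^+V$ are uniformly $O_P(\sqrt{\log s/n})$. By (C1), both entrywise bounds are $o_P(s^{-1/2})$.

*The screening set.* Under the null law, the event
$$|X_j^\top z-b_ju^\top z|>\|z\|\sqrt{8\log p}$$
has probability at most $2p^{-4}$. It depends only on $(\mathcal Z,f,X_j)$. By (iii) and the Cauchy–Schwarz inequality, its planted probability is $O(p^{-2})$. Thus $X_j^\top z/n=w_j^*+o_P(a)$ uniformly in $j$. The screening set therefore consists of $F$ and the top $d$ columns of $B$, which is $S(\sigma^\circ)$.

By Lemma 3, properties (a)–(c) hold with high probability under the planted law, with $\lambda=2a^2\theta\eta\asymp(dM^2\log n)^{-1}$. The existence of a suitable $F$ and labelling is an event determined by $(X,e)$. By (i), it also has high probability under the null law. $\square$

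### B.2 Proof of Theorem 2

For $K\le K_n$, the instance of Lemma 4 satisfies (C3). Apply Theorem 1 with $\sigma^\circ=-\mathbf 1$.

Along the run, the unstable flip raises $H$ by at least two, and every other flip lowers it by at least two. By properties (a) and (b), the unstable flip is the only improving swap. This proves (a).

That swap lowers the loss by more than $\lambda\ge c/(K64^K\log n)$, which exceeds $\tau$ when the constant in the theorem is small. By property (c), RankBESS tries it first and accepts it. $\square$

### B.3 Proof of Theorem 3

Take $g(u,e)=u$, which satisfies (C2).

*Parts (a) and (b).* We first show that the planted law can be sampled in polynomial time. Draw $F$, $\mathcal Z$, $f$ and the columns outside $A$. Compute $V'$ and $R^\circ$ as in Lemma 2, and draw $R$ from its ball.

Put $O_0=V'/\sqrt N$ and $\Lambda=R/N$. Draw a uniform orthonormal $\ell$-frame $(O_1,O_2)$ in $f^\perp$, orthogonal to $O_0$, where $O_1$ has $k$ columns. The columns of
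$$\big(O_0\Lambda^{1/2}+O_1(I-\Lambda)^{1/2},\ O_2\big)$$
span a subspace with $R_\ell=R$. The orthogonal maps that fix $O_0$ act transitively on such subspaces, so this subspace has the required conditional law.

Map a fresh Gaussian $N\times\ell$ matrix onto the subspace by a uniformly random isometry. Add independent Gaussian components along $f$, and undo the change of basis in Lemma 2. This produces $X_F$.

Each step is Gaussian sampling, sorting, or linear algebra on matrices that are polynomially conditioned with high probability. With high probability, no compared quantities lie within $2^{-2n}$ of each other, and no entry of $X$ lies that close to a rounding boundary. Polynomial working precision therefore reproduces the rounded design, the ranks and the labelling with probability $1-o(1)$.

Given a quadratic instance, choose $n$ polynomial in its bit length so that (C3) holds, and sample from the planted law. Rounding changes every $L(S)$ by at most $n^C2^{-n}$. This is $o(\lambda)$, since $\log M\le s=o(n)$. By Lemma 2(i), the algorithm handles the sampled design with probability bounded away from zero.

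By properties (a) and (b) of Theorem 1, a best subset is $S(\sigma)$ for a maximizer $\sigma$ of $H$. Similarly, a locally optimal set is $S(\sigma)$ for a configuration that no flip improves. Taking
$$H=-\sum_{i<j}c_{ij}\sigma_i\sigma_j$$
for edge weights $c_{ij}$ gives Max-Cut. Its global version is NP-hard, and its local version is PLS-complete (Schäffer and Yannakakis, 1991). The returned cut can be checked, so repetition proves both claims.

*Part (c).* Consider 3-SAT on $\lfloor n^{c}\rfloor$ variables, with $c$ small. Form a graph with one vertex for each pair consisting of a possible clause and one of its literals. Join vertices that share a clause, and join vertices with contradictory literals.

For a given formula, let $t_i=1$ if the clause of vertex $i$ occurs in it, and $t_i=-1$ otherwise. The maximum over $x\in\{0,1\}^d$ of
$$\sum_i t_ix_i-2\sum_{\{i,j\}\text{ an edge}}x_ix_j$$
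equals the number of clauses exactly when the formula is satisfiable. Substitute $x=(\mathbf 1+\sigma)/2$, multiply by four and drop the constant. This gives quadratic instances with common couplings $J$ and a common bound $M=O(d^2)$. Only $h$ depends on the formula.

Let $\mathcal X_n$ be the set of designs for which some $F$ and labelling satisfy the first half of (D1), and satisfy (D2) with $V=X_B$, at the rates obtained in Section B.1. That section, applied with $h=0$, shows that $\mathbb P(\mathcal X_n)\to1$.

For $X\in\mathcal X_n$ and any formula, set $a=s^{-1/2}$ and
$$z=2af+aX_BD^{-1}\{\mathbf 1+\eta(\bar h-W\mathbf 1)\}.$$
Then $\rho=G\{\mathbf 1+\eta(\bar h-W\mathbf 1)\}$, so (D1)–(D3) hold. We also have $\|\Pi z\|^2=a^2\theta(2d+o(1))$. By (8), the minimum loss is at most $2a^2\theta d$.

By Lemma 3, a set that does not encode a maximizer exceeds the minimum by at least $\lambda/2$. Its approximation ratio is therefore at least
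$$1+\frac{\eta}{2d}=1+\frac{s}{2nd^2M^2\log n}\ge1+\frac{2s}{n^{1+\epsilon'}},$$
provided $c$ is small enough. Computing $z$ to $n$ binary places preserves this gap, and requires only polynomially many bits of advice about $X$. The assumed circuits would thus give polynomial-size circuits for 3-SAT. $\square$

### B.4 Proof of Theorem 4

Let $A^\star=\operatorname{supp}b$.

*Lower bound.* Use the instance of Lemma 4 with $K=K_n$. Choose $B$ and the blocks outside $A^\star$, and let $\mathcal Z=(X_B,X_{A^\star},e)$. Take $V=(X_B,\sqrt n\,z/\|z\|)$. Keep $T^\circ_{BB}$ and $T^\circ_{00}$ as in Section B.1, and set
$$T^\circ_{B0}=\theta D(\mathbf 1+\eta\bar h)/\sqrt n .$$
Condition (6) holds because $X_B$, $f$ and $z$ are independent and $d\sqrt n=o(s)$.

By Lemma 2, with high probability some $F$ satisfies (D1) with $a=\|z\|/n$. The first assertion of Lemma 3 turns the run of Lemma 4 into a descent path with at least $3^{K_n}$ steps.

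*Upper bound.* Write $z=\hat\kappa u+\hat\gamma v$ as before. By (12) and $\delta=o_P(1)$, uniformly over sets of size $s$,
$$L(S)\ge L(S\cup A^\star)\ge\hat\gamma^2n-O_P(s\log p).$$
So with high probability all losses lie between $cn$ and $Cn$.

Let $r=\lceil\sqrt s\rceil$. Consider a segment of a descent path that starts at $S_0$ and visits more than $p^{2r}$ sets. A ground set of size at most $s+2r$ has at most $p^{2r}$ subsets of size $s$. The segment must therefore introduce at least $r$ columns outside $S_0\cup A^\star$.

Let $j_1,\dots,j_r$ be the first $r$ such columns, and let $S_i$ be the first set containing $j_i$. Then
$$S_i\subseteq S_0\cup A^\star\cup\{j_1,\dots,j_i\}.$$
There are at most $p^{s+r+2r^2}\le p^{4r^2}$ choices for $(S_0,j_1,S_1,\dots,j_r,S_r)$.

Fix one choice. Condition on $z$ and the columns in $S_0\cup A^\star$, and reveal $X_{j_1},\dots,X_{j_r}$ in order. Given the past,
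$$L(S_i)=L(S_i\setminus\{j_i\})(1-\Theta^2),$$
where $\Theta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-s+1}$. Its density is at most $C\sqrt n$.

Put $\varepsilon=p^{-10r}$. The event $(1-\varepsilon)L(S_0)\le L(S_i)\le L(S_0)$ confines $\Theta^2$ to an interval of length at most $2\varepsilon$. Its conditional probability is thus at most $C\sqrt{n\varepsilon}$. The probability that all $r$ events occur for some choice is at most
$$p^{4r^2}(C\sqrt{n\varepsilon})^r\to0 .$$

With high probability, every such segment therefore reduces the loss to at most $1-\varepsilon$ times its initial value. A path contains $O(1/\varepsilon)$ disjoint segments, so its length is $O(p^{12r})$, which is at most $p^{13\sqrt s}$ for large $n$. $\square$
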